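# Markov Blanket Induction Without Sparsity in Linear Causal Networks with Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn the Markov blanket of a target from a small sample when the causal network is not sparse. The network is linear, acyclic, fully observed and well conditioned, with sub-Gaussian noise. Its graph and causal order are arbitrary and unknown, and its edge weights are independent and symmetrically distributed. We prove that, with high probability, one thresholded lasso regression on $N$ samples of $p$ variables selects only members of the blanket. Up to an error of order $N^{-1/2}\log^{3/2}(pN)$, its coefficients are entries of the precision matrix of the same network with altered noise variances. If the weights are also unimodal, with bounded total variance at each node, then $O(\log^3 p)$ samples recover every blanket member above any fixed strength, even when the graph is complete. The coefficient formula extends to a balanced logistic target in a network with Gaussian noise.

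Two lower bounds delimit the result. Without independence of the weights, every algorithm needs $\Omega(\sqrt p)$ samples. With independence, a given blanket member of strength $\lambda$ is found from $\lambda^{-2}$ samples up to logarithmic factors, but deciding whether it is adjacent to the target can require $\exp(\Omega(\lambda^{-2}))$ samples.

**Keywords:** Markov blanket induction, local causal discovery, feature selection, dense networks, lasso, sample complexity

## 1. Introduction

Local causal discovery is meant for data with many variables and few samples. Its guarantees normally assume that the neighborhood being learned is small relative to the sample. This assumption is doubtful in genomics, one of its main applications, where a phenotype may have a few strong causes and thousands of weak ones (Boyle et al., 2017).

The weak edges cannot be learned from a small sample, and they cannot safely be ignored either. Many weak paths can add up to a strong dependence that no small conditioning set removes. A variable outside the Markov blanket then looks like a strong direct cause.

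This paper shows that, in well-conditioned linear networks, such an imitation requires coordination among the signs of different edges. When the weights are independent and symmetric, the unresolved edges act on the lasso like a change in the noise variances. Such a change does not alter the Markov blanket. The strong part of the blanket can therefore be learned with a sample size that does not depend on any degree in the graph or on the size of the blanket.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithm and its guarantees. Section 5 shows that independence of the weights cannot be dropped, and that the parents and children of the target can be exponentially harder to learn than its blanket. Section 6 discusses the findings. The proofs are in the Appendix.

## 2. Background

### 2.1 Sparsity in local causal discovery

Aliferis et al. (2010) gave a general framework that first learns the parents and children $PC(T)$ of a target $T$ and then extends them to its Markov blanket $MB(T)$. The framework is sound under faithfulness, causal sufficiency and correct independence decisions. Those authors name very large blankets as a setting in which it may perform poorly, and they raise the question of convergence from small samples.

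Finite-sample analyses control a degree of the graph. This holds for neighborhood selection by the lasso (Meinshausen and Bühlmann, 2006), for the PC algorithm (Kalisch and Bühlmann, 2007) and for greedy blanket search (Gao and Aragam, 2021). It also holds for methods that exploit special noise distributions (Wang and Drton, 2020; Daskalakis et al., 2025). Eigenmann et al. (2017) study the different problem of how weak edges affect orientation.

In the worst case the dependence on degree is necessary. For precision matrices with $d$ nonzero entries per row and $p$ large relative to $d$, the minimax entrywise error contains a term $d\log p/N$ (Ren et al., 2015). Cai and Guo (2017) find the same obstruction in regression. Bradic et al. (2022) allow a dense regression vector, but need sparsity in the dependence of the tested feature on the other features. Celentano et al. (2023) describe the lasso under general Gaussian designs when $N$ is proportional to $p$.

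### 2.2 Ideas on which the present work builds

Treating causal parameters as randomly chosen is the usual justification of faithfulness (Meek, 1995), and their independence has been used to infer causal direction (Janzing et al., 2010). Random parameters often violate the quantitative faithfulness that finite samples require (Uhler et al., 2013). Random signs were used to analyze the lasso by Candès and Plan (2009), for sparse signals and incoherent designs.

Our estimator is the column-wise program of Liu and Luo (2015). We bound the size of its support in the manner of Bickel et al. (2009). Leave-one-out arguments for convex estimators appear in El Karoui et al. (2013) and Javanmard and Montanari (2018). Our proof leaves out parts of the unknown causal model: first one mechanism, and then all edges leaving one variable.

### 2.3 Open problem and focus of the paper

The question is whether the strong members of $MB(T)$ can be identified when every variable, including $T$, may have far more neighbors than there are samples. To our knowledge no earlier guarantee covers this regime. We show that under independent mechanisms the term $d\log p/N$ is no obstacle to selecting the blanket.

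## 3. Notation and definitions

**Notation:** Variables are identified with their indices $1,\dots,p$, where $p\ge2$, and $T$ is the target. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf 1_i$ is the $i$-th standard basis vector. A number $K\ge1$ is fixed throughout. The positive constants $c$ and $C$ depend only on $K$ and may change from line to line.

**Definition 1: Linear causal network.** The observed vector satisfies $X=BX+e$, where $B_{ij}$ is the weight of the edge $j\to i$ in a directed acyclic graph. The noises $e_i$ are independent with mean zero and variances $\sigma_i^2\ge K^{-2}$, and $E\exp(te_i)\le\exp(K^2t^2/2)$ for all real $t$. We write $W=I-B$, $A=W^{-1}$ and $\Sigma=\mathrm{Cov}(X)$. Acyclicity gives $A_{ii}=1$.

**Definition 2: Independent mechanisms.** The weights have the form $B=B^0+Z$, with both terms supported on one fixed acyclic graph. The matrix $B^0$ is fixed, and its absolute row and column sums are at most $K$. The entries of $Z$ are independent, and each is symmetric about zero. The weights are drawn once, independently of the noise, and then $N$ independent samples of $X$ are observed.

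The entries of $Z$ may have different and unknown laws. For instance, their magnitudes may be fixed arbitrarily and only their signs drawn at random. The term $B^0$ allows a sparse part with no randomness at all.

**Definition 3: Well-conditioned network.** A network is well conditioned if $\|W\|\le K$ and $\|A\|\le K$. We denote this event by $\mathcal W$.

This condition does not bound the degrees. As an example, take strong edges whose absolute weights sum to at most $1/2$ in each row and column. Give every other pair compatible with the causal order an independent $\mathcal N(0,1/(64p))$ weight. The graph is complete, yet $\|B\|\le7/8$ with probability at least $1-e^{-p/2}$, and then $\mathcal W$ holds with $K=8$.

**Definition 4: Markov blanket and strength.** $MB(T)$ is the set of parents, children and spouses of $T$ in the graph of nonzero weights. For $j\ne T$, the direct strength, spouse strength and total strength of $j$ are

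$$D_j=|B_{Tj}|+|B_{jT}|,\qquad R_j=\Big(\sum_{i}B_{iT}^2B_{ij}^2\Big)^{1/2},\qquad S_j=(D_j^2+R_j^2)^{1/2}.$$

Thus $S_j^2=\sum_iW_{iT}^2W_{ij}^2$, and $j\in MB(T)$ if and only if $S_j>0$. We write $MB_\lambda(T)=\{j\neq T:S_j\ge\lambda\}$.

**Property 1:** The precision matrix satisfies $(\Sigma^{-1})_{Tj}=\sum_i\sigma_i^{-2}W_{iT}W_{ij}$.

## 4. Local learning without sparsity

### 4.1 The algorithm and its coefficients

**Algorithm 1** (with penalty $\eta$ and tolerance $\tau$):

1. Let $\hat\Sigma$ be the sample average of $XX^\top$.
2. Find a minimizer $\hat\theta$ of $F(\theta)=\tfrac12\theta^\top\hat\Sigma\theta-\theta_T+\eta\|\theta\|_1$. If there is none, return the empty set.
3. Return $\widehat{MB}=\{j\ne T:|\hat\theta_j|>2\tau\}$.

Step 2 is a rescaled lasso. The ratios $-\hat\theta_j/\hat\theta_T$ are the lasso coefficients for regressing $T$ on the other variables with penalty $\eta/\hat\theta_T$.

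**Theorem 1:** There are constants $C_0,C_1\ge2$, depending only on $K$, with the following property. Let $0<\delta\le1/2$, $L=\log(pN/\delta)$ and $\tau=C_1\eta L$. Suppose that

a. the data come from a linear causal network;

b. its mechanisms are independent;

c. $C_0\sqrt{L/N}\le\eta\le1/C_0$.

Then, outside an event of probability at most $\delta$ over the weights and the sample, the following hold whenever the network is well conditioned.

(i) $F$ has a unique minimizer, and there are numbers $\kappa_1,\dots,\kappa_p\in[1/C_1,C_1]$ such that

$$\max_{j\ne T}\Big|\hat\theta_j-\sum_i\kappa_iW_{iT}W_{ij}\Big|\le\tau .$$

(ii) If $B^0=0$, then for every $j\ne T$,

$$D_j/C_1-C_1\sqrt L\,R_j-\tau\ \le\ |\hat\theta_j|\ \le\ C_1D_j+C_1\sqrt L\,R_j+\tau .$$

(iii) If $T$ has no children, then $\max_{j\ne T}|\hat\theta_j/\hat\theta_T+B_{Tj}|\le\tau$.

Part (i) is Property 1 with $\sigma_i^{-2}$ replaced by $\kappa_i$. When $N\ll p$, the vector $\hat\theta$ need not be close to the true precision column in Euclidean norm. Coordinate by coordinate, however, it is close to the precision column of a network with exactly the same edges and weights.

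The smallest permitted penalty gives $\tau=O(L^{3/2}/\sqrt N)$. Locating even a single edge of weight $\pm\lambda$ in an otherwise empty graph takes order $\lambda^{-2}\log p$ samples, by Fano's inequality (see Wang et al., 2010). The rate is therefore optimal up to logarithmic factors.

### 4.2 Discovery of the $MB(T)$ set

Soundness follows directly from parts (i) and (ii).

**Corollary 1:** Whenever the conclusions of Theorem 1 hold, $\widehat{MB}\subseteq MB(T)$. If also $B^0=0$, every selected variable has $S_j\ge\eta\sqrt L/2$, and every variable with $D_j>C_1(3\tau+C_1\sqrt L\,R_j)$ is selected.

A strong member can still be missed if the terms in part (i) cancel. Fixed magnitudes with random signs allow exact cancellation, so completeness needs a further condition. Call a weight *unimodal* if it has the law of $b\xi$, where $\xi$ is uniform on $[-1,1]$ and $b\ge0$ is independent of $\xi$. Centered Gaussian, uniform and Laplace weights qualify, as do their mixtures with a point mass at zero.

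**Theorem 2:** In the setting of Theorem 1, suppose that $B^0=0$, that all weights are unimodal, and that their variances sum to at most $K^2$ in every row and column. Then for all $\lambda>0$ and $j\ne T$,

$$P\big(\mathcal W,\ S_j\ge\lambda,\ j\notin\widehat{MB}\big)\le\delta+C\tau/\lambda .$$

Moreover, outside an event of probability at most $\delta+C\tau/\lambda^3$, a well-conditioned network satisfies

$$MB_\lambda(T)\subseteq\widehat{MB}\subseteq MB(T).$$

For fixed $K$, $\lambda$ and failure probability, $N=O(\log^3p)$ samples thus suffice on every acyclic graph. No lower bound on partial correlations is assumed, and there need be no gap between strong and weak edges.

### 4.3 Binary targets

A centered binary target without parents is already covered by Definition 1. The next result allows a class label with both causes and effects.

**Theorem 3:** In the setting of Theorem 1, let the noises of the variables other than $T$ be Gaussian. Replace the equation of $T$ by a logistic mechanism: $X_T\in\{-1,1\}$, with conditional mean $\tanh(\sum_jB_{Tj}X_j)$ given the earlier variables. Then parts (i) and (ii) of Theorem 1, and hence Corollary 1, hold with larger constants depending only on $K$.

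The proof uses the known principle that a nonlinear link under a Gaussian design acts as a rescaled linear one (Thrampoulidis et al., 2015).

### 4.4 Computational complexity

Step 2 need not be solved exactly. Under the conclusions of Theorem 1, any $\theta$ with $F(\theta)\le F(\hat\theta)+\eta^2$ satisfies $\|\theta-\hat\theta\|\le C\eta$, as shown in the Appendix. This changes $\tau$ by at most a constant factor.

To find such a $\theta$, replace $\|\theta\|_1$ in $F$ by a variable $t$ and run the Frank–Wolfe method on $\{\|\theta\|_1\le t\le4K^4/\eta\}$. The curvature constant is $O(\eta^{-2})$, so $O(\eta^{-4})$ iterations suffice (Jaggi, 2013). Each iteration costs $O(Np)$, since $\hat\Sigma$ need not be formed. For fixed $\lambda$ and failure probability, the running time is linear in $p$ up to logarithmic factors.

## 5. Limits of local learning in dense networks

### 5.1 Independence of the mechanisms cannot be dropped

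**Theorem 4:** Let $K=7$ and $p\ge3$. Suppose that, on every well-conditioned linear network with fixed weights and Gaussian noise, an algorithm returns a set between $MB_1(T)$ and $MB(T)$ with probability at least $2/3$. Then $N>\sqrt{p-2}/6$.

This is a version of the obstruction found by Ren et al. (2015) and Cai and Guo (2017). In the hard example, the weights within each row of $B$ are independent and symmetric, and so are those within each column. The only dependence is between the two edges of each weak path.

### 5.2 The $PC(T)$ set can be exponentially harder than the $MB(T)$ set

One might hope to continue from Theorem 2 and remove the spouses at a comparable cost. This is impossible in general.

**Theorem 5:** Let $K=8$, let $p$ be sufficiently large, and put $\lambda=1/(400\sqrt p)$. Consider an algorithm that decides whether a given variable $j$ is adjacent to $T$. Say that it fails if the network is well conditioned and the algorithm either answers yes when $D_j=0$ or answers no when $D_j\ge\lambda$. Suppose that it fails with probability at most $1/10$ in every model of Theorem 2 with Gaussian weights and Gaussian noise. Then

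$$N>e^{(p-2)/16}=\exp(\Omega(\lambda^{-2})).$$

Uhler et al. (2013) showed that random weights often violate the condition under which the PC algorithm is known to be uniformly consistent. Theorem 5 applies to every algorithm. Its proof uses the fact that the Wishart law has independent parameters in every causal order (Geiger and Heckerman, 2002).

## 6. Discussion

### 6.1 Main findings

In well-conditioned linear networks, independence of the mechanisms can replace sparsity as the basis for Markov blanket induction from small samples. The resulting rate is, up to logarithmic factors, the rate for a graph with one edge.

The results also bear on two conclusions of Aliferis et al. (2010). Their framework obtains the blanket from the parents and children, whereas Theorems 2 and 5 show that in dense networks the blanket can be exponentially easier to learn. They also found that penalized regression selects features far from the target. Theorem 1 is compatible with this, since the support of the lasso may contain many remote variables. Under our assumptions those variables have small coefficients, and a threshold removes them.

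### 6.2 Limitations and open problems

Apart from the target in Theorem 3, all mechanisms are linear, and all common causes are measured. Well-conditioning excludes a factor that strongly drives a large number of variables. The selected set omits weak members, so it need not contain all the information about $T$. The constants have not been optimized or evaluated empirically.

Three questions remain open:

- Does a similar result hold for general discrete networks?
- Can the logarithmic factors be reduced?
- Can adjacency of *fixed* strength be decided from polylogarithmically many samples under Gaussian noise? Theorem 5 does not settle this, because its $\lambda$ decreases with $p$.

## Appendix A.

**Proof of Theorem 1:** Put $a=K^{-4}$, $\Lambda=8K^6$ and $s=\lceil(23K^5/\eta)^2\rceil$. On $\mathcal W$ the eigenvalues of $\Sigma$ lie in $[a,1/a]$. Consider the condition

$$\|(\hat\Sigma-\Sigma)_{JJ}\|\le a/8\quad\text{for all sets } J \text{ with } |J|\le2s.\tag{1}$$

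Given any $B$ in $\mathcal W$, every unit linear combination of $X$ is sub-Gaussian with parameter $K^2$. Apply Bernstein's inequality on a $1/4$-net of each sparse sphere (Vershynin, 2018, proof of Theorem 4.6.1). It shows that (1), even with $a/16$ in place of $a/8$, fails with probability at most $2(9p)^{2s}e^{-cN}$. By condition (c), this is at most $\delta/2$ when $C_0$ is large.

The next three lemmas are deterministic and assume $\mathcal W$ and (1).

**Lemma 1:** If $\theta$ is $2s$-sparse or satisfies $\|\theta\|_1\le\sqrt s\|\theta\|$, then $\theta^\top\hat\Sigma\theta\ge(a/2)\|\theta\|^2$. For every $\theta$ and every $|J|\le2s$, we have $\|(\hat\Sigma\theta)_J\|^2\le(2/a)\theta^\top\hat\Sigma\theta$.

**Proof:** The sparse case is immediate from (1). In the other case, split $\theta$ into blocks of $s$ coordinates in decreasing order of magnitude. The norms of the blocks sum to at most $\|\theta\|+\|\theta\|_1/\sqrt s\le2\|\theta\|$. Applying (1) to each pair of blocks gives $|\theta^\top(\hat\Sigma-\Sigma)\theta|\le(a/2)\|\theta\|^2$. The last claim follows from the Cauchy–Schwarz inequality and $\|\hat\Sigma_{JJ}\|\le2/a$. □

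We now pass to noise coordinates. Let $\mathbf E$ be the $N\times p$ matrix of sampled noises and let $M=\mathbf E^\top\mathbf E/N$. Then $\hat\Sigma=AMA^\top$. Writing $\theta=W^\top y$ gives $\theta^\top\hat\Sigma\theta=y^\top My$.

For a variable $i$ and a variable $j\ne T$, define the problem $\mathcal P(i,j)$:

$$\text{minimize}\quad\tfrac12y^\top My-(W^\top y)_T+\eta\sum_{l\ne j}|(W^\top y)_l|\quad\text{subject to } y_i=0 .$$

We allow $i=\emptyset$, meaning no constraint, and $j=\emptyset$, meaning that every coordinate is penalized. Thus $\mathcal P(\emptyset,\emptyset)$ is Step 2 of the algorithm.

A *solution* is a pair $(y,h)$ satisfying the optimality conditions. With $\theta=W^\top y$, these are

$$y_i=0,\qquad h_j=0,\qquad |h_l|\le\eta\ \text{ and }\ h_l\theta_l=-\eta|\theta_l|\quad(l\ne j),$$

$$(My)_l=(W(\mathbf 1_T+h))_l\quad(l\ne i).$$

*These conditions do not involve row $i$ of $B$, column $j$ of $B$, or column $i$ of $\mathbf E$.* For each problem, fix a measurable choice of solution that depends only on the quantities that do appear. Take $(0,0)$ if there is no solution. The choice is made on the whole probability space, so it is independent of the omitted row and columns.

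Define the residual of the omitted equation by

$$v=W_{iT}+(Wh)_i-(My)_i,\tag{2}$$

with $v=0$ if $i=\emptyset$. Multiplying the optimality equations by $A$ gives

$$\hat\Sigma\theta=\mathbf 1_T+h-vA\mathbf 1_i .\tag{3}$$

If coordinate $l$ is penalized in two problems, their solutions satisfy

$$(\theta_l-\theta'_l)(h_l-h'_l)\le0 .\tag{4}$$

**Lemma 2:** Every problem $\mathcal P(i,j)$ has a solution. Every solution has $\|\theta\|\le4/a$ and $y^\top My\le8/a$, and fewer than $s$ coordinates have $|h_l|\ge\eta/2$. In particular, $\theta$ is $s$-sparse.

**Proof:** The point $y=0$ is feasible and has value zero. At any point of nonpositive value,

$$\|\theta\|_1\le\|\theta\|+\theta_T/\eta\le\sqrt s\|\theta\|.$$

Lemma 1 then gives $(a/4)\|\theta\|^2\le\tfrac12\theta^\top\hat\Sigma\theta\le\|\theta\|$. This proves both norm bounds, and existence follows by compactness.

By Lemma 1, $\|(\hat\Sigma\theta)_J\|\le4/a$ whenever $|J|\le s$. Coordinate $i$ of (3), with $A_{ii}=1$, gives $|v|\le6/a$. Hence

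$$\|h_J\|\le4/a+1+6K/a\le11K^5<\sqrt s\,\eta/2 .$$

So there cannot be $s$ coordinates with $|h_l|\ge\eta/2$. Finally, $|h_l|=\eta$ on the support of $\theta$, except possibly at $j$. □

**Lemma 3:** Let $(y,h)$ solve $\mathcal P(\emptyset,j)$, and let $(y',h')$ solve $\mathcal P(i,j)$ with residual $v$. Then $|y_i-\kappa v|\le\eta$ for some $\kappa\in[1/\Lambda,\Lambda]$.

**Proof:** Put $\Delta=\theta-\theta'$ and $Q=\Delta^\top\hat\Sigma\Delta$. By (3),

$$\hat\Sigma\Delta=h-h'+vA\mathbf 1_i .\tag{5}$$

We have $\Delta^\top A\mathbf 1_i=y_i-y'_i=y_i$, so (4) gives $Q\le vy_i$. Since $\Delta$ is $2s$-sparse,

$$Q\ge(a/2)\|\Delta\|^2\ge ay_i^2/(2K^2).$$

Thus $y_i=\kappa v$ for some $0\le\kappa\le2K^6$.

Coordinate $i$ of (5) and Lemma 1 give $|v|\le2\eta+(2Q/a)^{1/2}$. If $|v|\ge4\eta$, it follows that $v^2/4\le2\kappa v^2/a$, and so $\kappa\ge a/8\ge1/\Lambda$. If $|v|<4\eta$, replacing $\kappa$ by $\max(\kappa,1/\Lambda)$ changes $\kappa v$ by at most $\eta$. □

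*Leaving out a mechanism.* Let $z$ be a row or column of $Z$, and let $w$ be a vector independent of $z$. Conditional on $w$ and on the magnitudes of $z$, Hoeffding's inequality gives

$$|z^\top w|\le3\sqrt L\,\Big(\sum_lz_l^2w_l^2\Big)^{1/2}\tag{6}$$

except with probability $2e^{-9L/2}$. With the same exceptional probability, $|\mathbf E_i^\top w|\le3K\sqrt L\|w\|$ for a vector $w$ independent of the column $\mathbf E_i$. We use these bounds at most $3p^2$ times, so all of them hold outside an event of probability $\delta/2$. We do not condition on $\mathcal W$ when applying them. On $\mathcal W$, every row and column of $Z$ has norm at most $2K$.

Let $(y',h')$ be the chosen solution of $\mathcal P(i,j)$. Applying (6) to row $i$ of $Z$ and to $h'$ gives

$$|(Wh')_i|\le\eta(1+K+6K\sqrt L).$$

The vector $\mathbf Ey'$ is independent of $\mathbf E_i$, because $y'_i=0$. Therefore

$$|(My')_i|\le3K\sqrt{L/N}\,(y'^\top My')^{1/2}\le C\eta .$$

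By (2), $|v-W_{iT}|\le C\eta\sqrt L$.

Let $\Pi$ be the Euclidean projection onto the box $\{(\kappa_iW_{iT})_{i\le p}:\kappa_i\in[1/\Lambda,\Lambda]\}$. Let $(y^j,h^j)$ be the chosen solution of $\mathcal P(\emptyset,j)$, and put $\theta^j=W^\top y^j$ and $u^j=\Pi y^j$. Lemma 3, applied for every $i$, yields

$$\|y^j-u^j\|_\infty\le C\eta\sqrt L .\tag{7}$$

This includes the case $j=\emptyset$.

*Leaving out the edges from a variable.* Let $j\ne T$. The box depends only on column $T$ of $B$, so both $y^j$ and $u^j$ are independent of column $j$. Apply (6) to that column and to $y^j-u^j$. Together with (7), this gives

$$|\theta^j_j-G_j|\le C\eta L,\qquad\text{where } G_j=\sum_iW_{ij}u^j_i .$$

It remains to restore the penalty on coordinate $j$. Write $(\hat y,\hat h)$ for the chosen solution of $\mathcal P(\emptyset,\emptyset)$, and put $\Delta=\hat\theta-\theta^j$. By (3), (4) and Lemmas 1 and 2,

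$$(a/2)\|\Delta\|^2\le\Delta^\top(\hat h-h^j)\le\Delta_j\hat h_j\le\eta\|\Delta\| .$$

Hence $\|\hat\theta-\theta^j\|\le2\eta/a$. The same calculation for two solutions of $\mathcal P(\emptyset,\emptyset)$ proves uniqueness. For $C_1$ large we obtain

$$|\hat\theta_j-G_j|\le C\eta L\le\tau/2 .\tag{8}$$

*Conclusion.* Write $\Pi\hat y=(\kappa_iW_{iT})_i$. Projections do not increase distances, so

$$\|W^\top(\Pi\hat y-u^j)\|\le K^2\|\hat\theta-\theta^j\|\le C\eta.$$

With (8), this proves (i).

For (ii), at most one of $B_{Tj}$ and $B_{jT}$ is nonzero. The terms $i=T$ and $i=j$ of $G_j$ therefore have a sum of absolute value between $D_j/\Lambda$ and $\Lambda D_j$. When $B^0=0$, inequality (6) bounds the sum of the other terms by $3\Lambda\sqrt L\,R_j$. Now use (8).

For (iii), optimality gives $F(\hat\theta)=-(\hat\theta_T-\eta\|\hat\theta\|_1)/2$. Comparing with multiples of $\mathbf 1_T$ shows that $\hat\theta_T\ge(1-\eta)^2/\hat\Sigma_{TT}\ge c$. If $T$ has no children, then $\hat\theta_T=\hat y_T$, which is within $C\eta\sqrt L$ of $\kappa_T$ by (7). The proof of (i) gives $|\hat\theta_j+\kappa_TB_{Tj}|\le C\eta L$. Since $|B_{Tj}|\le K$, part (iii) follows. □

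**Proof of the claim in Section 4.4:** For $\Delta=\theta-\hat\theta$,

$$F(\theta)-F(\hat\theta)=\tfrac12\Delta^\top\hat\Sigma\Delta+\sum_l(\eta|\theta_l|+\hat h_l\theta_l),$$

and every term on the right is nonnegative. Let $J=\{l:|\hat h_l|\ge\eta/2\}$. This set contains the support of $\hat\theta$ and has fewer than $s$ elements. If the left side is at most $\eta^2$, then $\|\Delta_{J^c}\|_1\le2\eta$ and $\Delta^\top\hat\Sigma\Delta\le2\eta^2$. The diagonal of $\hat\Sigma$ is bounded, so $\Delta_J^\top\hat\Sigma_{JJ}\Delta_J\le C\eta^2$. Lemma 1 gives $\|\Delta\|\le C\eta$. Also $\|\hat\theta\|_1\le\hat\theta_T/\eta\le4K^4/\eta$, so the stated domain contains $\hat\theta$. □

**Proof of Theorem 2:** Write $B_{ij}=b_{ij}\xi_{ij}$ with all factors independent. Fix $j\ne T$ and condition on everything except the $\xi_{ij}$ in column $j$. This fixes $u^j$, and

$$G_j=m+\sum_{i\ne j}w_i\xi_{ij},\qquad m=u^j_j,\quad w_i=-b_{ij}u^j_i .$$

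Put $V_j=(m^2+\|w\|^2)^{1/2}$. The vector $u^j$ always lies in the box, so $S_j\le\Lambda V_j$ and $EV_j^2\le3\Lambda^2ES_j^2$.

If $w\ne0$, the sum $\sum_iw_i\xi_{ij}$ has a symmetric log-concave density $f$, and hence $f(x)\le1/(2|x|)$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986), which means that $f\le1/(\sqrt2\|w\|)$. The conditional probability of $|G_j|\le t$ is therefore at most

$$2t/\max(|m|,\|w\|)\le3t/V_j .$$

This bound is also valid when $w=0$.

Whenever (8) holds, $j\notin\widehat{MB}$ implies $|G_j|\le3\tau$. Also $S_j\ge\lambda$ implies $V_j\ge\lambda/\Lambda$. Thus

$$P(S_j\ge\lambda,\ |G_j|\le3\tau)\le\frac{9\Lambda\tau}{\lambda}\,P(V_j\ge\lambda/\Lambda),$$

which proves the first claim. For the second, sum over $j$ and apply Markov's inequality, using

$$\sum_{j\ne T}ES_j^2=\sum_iEW_{iT}^2\sum_{j\ne T}EW_{ij}^2\le(1+K^2)^2 .$$

The inclusion $\widehat{MB}\subseteq MB(T)$ is Corollary 1. □

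**Proof of Theorem 3:** We couple the sample with that of a linear network. Given $B$, the index $\zeta=\sum_jB_{Tj}X_j$ is a centered Gaussian. Put

$$\gamma=E(1-\tanh^2\zeta),\qquad\sigma^2=E(X_T-\gamma\zeta)^2 .$$

Gaussian integration by parts shows that $X_T-\gamma\zeta$ is uncorrelated with $\zeta$. We have $\gamma\le\sigma^2\le1$. On $\mathcal W$ the variance of $\zeta$ is bounded, so $\gamma,\sigma\in[c,1]$.

Let $Y$ be the matrix of sampled Gaussian noises. Let $\ell,t\in\mathbb R^N$ contain the sampled values of $\zeta$ and $X_T$, and draw an independent $g\sim\mathcal N(0,I_N)$. Use the superscript $\perp$ for components orthogonal to $\ell$. As a function of $(\ell,t,g)$, choose an orthogonal matrix $O$ that fixes $\ell$ and sends $t^\perp$ to a nonnegative multiple of $g^\perp$.

The vector $t$ depends on $Y$ only through $\ell$. Given $\ell$, the law of $Y$ is invariant under orthogonal maps that fix $\ell$. Hence $(OY,g)$ has the law of $(Y,g)$ for every $B$, and is independent of $B$. Multiplying the data matrix by $O$ does not change $\hat\Sigma$.

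Put $r=t-\gamma\ell$. On $\mathcal W$, Bernstein's inequality gives the following outside an event of probability $\delta/2$:

- the components of $r$ and $g$ along $\ell$ have length at most $C\sqrt L$;
- $\|r\|$ and $\sigma\|g\|$ are both within $C\sqrt L$ of $\sigma\sqrt N$;
- $\|\ell\|\le C\sqrt N$.

For the first item, standardize $\zeta$ before applying the inequality; if $\zeta=0$, these components vanish. Since $r^\perp=t^\perp$, we get $\|Ot-\gamma\ell-\sigma g\|\le C\sqrt L$.

Take a grid of mesh $\eta$ in $[c,1]^2$, which has at most $CN$ points. For each grid point $(\gamma',\sigma')$, form the linear network in which row $T$ of $B$ is multiplied by $\gamma'$. Give $T$ the noise $\sigma'g$ and the other variables the noises $OY$. Its mechanisms are independent. Writing $B_{T\cdot}$ for row $T$, its matrix is

$$W'=\big(I+(1-\gamma')\mathbf 1_TB_{T\cdot}A\big)W .$$

Acyclicity gives $B_{T\cdot}A\mathbf 1_T=0$, so the first factor is inverted by changing the sign of its second term. On $\mathcal W$, all these networks are therefore well conditioned with a larger constant in place of $K$. Apply the proof of Theorem 1 to each of them with failure probability $\delta/(2CN)$. This multiplies $L$ by at most a constant.

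Now take the grid point nearest to $(\gamma,\sigma)$, with sample matrix $\hat\Sigma'$ and minimizer $\theta'$. The rotated data and the data of this network differ by $d(A\mathbf 1_T)^\top$, where $d=Ot-\gamma'\ell-\sigma'g$ has norm at most $C\eta\sqrt N$. Thus $\|(\hat\Sigma-\hat\Sigma')_{JJ}\|\le C\eta$ for $|J|\le2s$.

The matrix $\hat\Sigma'$ satisfies (1) with $a/16$, so $\hat\Sigma$ satisfies (1) when $C_0$ is large. For the problem $\mathcal P(\emptyset,\emptyset)$, Lemma 2 and the uniqueness argument use only (1) and the eigenvalue bounds. Hence $\hat\theta$ exists and is unique and $s$-sparse. With $\Delta=\hat\theta-\theta'$, inequality (4) gives

$$c\|\Delta\|^2\le\Delta^\top\hat\Sigma\Delta\le\Delta^\top(\hat\Sigma'-\hat\Sigma)\theta'\le C\eta\|\Delta\| .$$

Parts (i) and (ii) therefore pass from $\theta'$ to $\hat\theta$, with the factor $\gamma'$ absorbed into $\kappa_T$ and the constants. □

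**Proof of Theorem 4:** Put $q=p-2$ and call the variables $X,M_1,\dots,M_q,T$. Define two laws for the data.

- Under $P_0$, the only edge is $X\to T$, with weight 1. The noise variance of $T$ is 2 and the others are 1. Here $X\in MB_1(T)$.
- Under $P_1$, draw $v\sim\mathcal N(0,I_q/q)$ and give both $X\to M_l$ and $M_l\to T$ the weight $v_l$. All noise variances are 1. Here $X\notin MB(T)$.

The first network is well conditioned. The second has $\|B\|=\|v\|$ and $B^3=0$, so it is well conditioned when $\|v\|\le2$. By Chebyshev's inequality, this fails with probability at most $2/(9q)$.

Write the data as $x\in\mathbb R^N$, $\mathbf M\in\mathbb R^{N\times q}$ and $t\in\mathbb R^N$, and put $n=\|x\|^2$. The law of $x$ is the same in both cases. Given $x$, the columns of $\mathbf M$ are independent, with covariance $I$ under $P_0$ and $I+xx^\top/q$ under $P_1$. They contribute at most $n^2/(4q)$ to $\mathrm{KL}(P_0\|P_1)$.

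Under $P_1$, the posterior of $v$ given $(x,\mathbf M)$ is $\mathcal N(\mathbf M^\top x/(q+n),\,I/(q+n))$. Hence $t$ has conditional law $\mathcal N(\Gamma x,I+\Gamma)$, where $\Gamma=\mathbf M\mathbf M^\top/(q+n)$. Under $P_0$ its conditional law is $\mathcal N(x,2I)$. Using $u-1-\log u\le(u-1)^2/u$, the conditional divergence is at most

$$\tfrac14\|\Gamma-I\|_F^2+\tfrac12\|(\Gamma-I)x\|^2 .$$

Under $P_0$ and given $x$,

$$E\|\Gamma-I\|_F^2=\frac{qN(N+1)+Nn^2}{(q+n)^2}\le\frac{2N^2+Nn}{q}.$$

By rotation invariance, $E\|(\Gamma-I)x\|^2$ is $n/N$ times this expectation. Since $En=N$ and $En^2\le3N^2$, adding the terms gives $\mathrm{KL}(P_0\|P_1)\le4N^2/q$.

If $1\le N\le\sqrt q/6$, Pinsker's inequality bounds the total variation distance by $0.24$. But the algorithm selects $X$ with probability at least $2/3$ under $P_0$, and at most $1/3+2/(9q)<0.35$ under $P_1$. This is a contradiction. □

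**Proof of Theorem 5:** Put $m=p-2$ and $\nu=4p$. Let $u_1,\dots,u_p$ be independent standard Gaussian vectors in $\mathbb R^\nu$, and let $\Omega$ be their Gram matrix divided by $\nu$. Choose a uniformly random subset $J$ of the $m$ variables other than $j$ and $T$. Order the variables with the remaining ones first, then $j$, then $T$, and then $J$.

Orthogonalizing the vectors in reverse order gives $\Omega=H^\top H/\nu$ with $H$ lower triangular. By Bartlett's decomposition (Muirhead, 1982), the entries of $H$ are independent and those below the diagonal are standard Gaussian. Thus $\Omega$ is the precision matrix of the complete network with

$$B_{il}=-H_{il}/H_{ii},\qquad\sigma_i^2=\nu/H_{ii}^2 .$$

Given $J$ and the $\sigma_i$, its weights are independent $\mathcal N(0,\sigma_i^2/\nu)$. Let $P_1$ be the resulting law of the data, and let $P_0$ be the law when $H_{Tj}$ is set to zero.

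With probability at least $1-2e^{-\nu/32}$, the singular values of $H/\sqrt\nu$ lie in $[1/4,7/4]$ (Davidson and Szarek, 2001). Then $\sigma_i\in[4/7,4]$, the weight variances sum to at most 4 in every row and column, and the singular values of $W$ lie in $[1/7,7]$. Also $|B_{Tj}|\le1/56$ with probability $1-o(1)$. So, up to probability $o(1)$, both laws are mixtures of models allowed by the theorem, and both networks are well conditioned.

Under $P_1$, the event $D_j<\lambda$ has probability at most $0.007+o(1)$. For large $p$, the event $\mathcal A$ that the algorithm answers no therefore satisfies

$$P_1(\mathcal A)\le0.11,\qquad P_0(\mathcal A)\ge0.9-o(1).\tag{9}$$

Put $\varepsilon=e^{-m/32}$ and suppose that $N\le\varepsilon^{-2}$. Let $P_\varepsilon$ be the law of the data when $H_{Tj}\sim\mathcal N(0,\varepsilon^2)$. Given the parameters, deleting the edge $j\to T$ costs $H_{Tj}^2\mathrm{Var}(X_j)/(2\nu)$ in divergence per sample. The variance of $X_j$ does not depend on $H_{Tj}$, and it has the inverse Wishart mean $\nu/(\nu-p-1)\le2$. Hence $\mathrm{KL}(P_\varepsilon\|P_0)\le N\varepsilon^2/\nu=o(1)$.

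It remains to compare $P_\varepsilon$ with $P_1$. We have $H_{Tj}=n_J^\top u_j$, where $n_J$ is the unit vector obtained by orthogonalizing $u_T$ against the vectors indexed by $J$. Let $\psi$ be the density of $\mathcal N(0,\varepsilon^2)$ relative to $\mathcal N(0,1)$. Then $P_\varepsilon$ is obtained from $P_1$ by weighting the vectors by $\rho=E_J\,\psi(n_J^\top u_j)$. Integrating over $u_j$ gives

$$E\rho^2=E\big(1-(1-\varepsilon^2)^2r^2\big)^{-1/2}\le E\min\{\varepsilon^{-1},(1-r^2)^{-1/2}\},$$

where $r=n_J^\top n_{J'}$ and $J'$ is an independent copy of $J$.

Let $k=|J\setminus J'|$. This is binomial with mean $m/4$, so $P(k<m/8)\le e^{-m/32}=\varepsilon$. Given $J$ and $J'$, the vectors indexed by $J\setminus J'$ span a uniformly random $k$-dimensional subspace. This subspace is orthogonal to $n_J$ and independent of $n_{J'}$. Thus $1-r^2$ is at least the squared length of the projection of $n_{J'}$ onto it.

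That squared length has law $\mathrm{Beta}(k/2,(\nu-k)/2)$, and its reciprocal has mean $(\nu-2)/(k-2)$. This mean is at most 36 when $k\ge m/8$ and $m\ge156$. Therefore $E\rho^2\le1+6=7$.

By the Cauchy–Schwarz inequality, $P_\varepsilon(\mathcal A)\le\sqrt{7\cdot0.11}<0.88$. Hence $P_0(\mathcal A)\le0.88+o(1)$, which contradicts (9). □
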